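\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{parskip}
\usepackage{geometry}
\usepackage[numbers,sort,compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SDP}{\textup{SDP}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\rint}{rint}
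\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{On convex hull exactness for quadratic programs\\ without facial exposedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite program (SDP) relaxation of a quadratically constrained quadratic program (QCQP) is convex hull exact if its projected epigraph equals the convex hull of the QCQP epigraph. Under dual strict feasibility, Wang and K\i l\i n\c{c}-Karzan gave a sufficient condition for this property in terms of the faces of $\Gamma^\circ$, the polar of the cone of convex Lagrange multipliers. They proved it necessary when $\Gamma^\circ$ is facially exposed. We give a short, self-contained proof of both statements. Necessity follows from one midpoint identity and the definition of a face. As a result, the facial exposedness assumption can be dropped.
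\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the quadratically constrained quadratic program (QCQP)
\begin{align}
\label{eq:qcqp}
\inf_{x\in\R^n}\set{q_0(x):\, q_i(x)\leq 0,\ \forall i\in[m]},
\end{align}
in which $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ and the matrices $A_i$ are symmetric but otherwise arbitrary. Replacing $xx^\top$ by a matrix variable $X\succeq xx^\top$ gives the standard semidefinite program (SDP) relaxation. Write $\cS$ for the epigraph of \eqref{eq:qcqp} and $\cS_\SDP$ for the epigraph of the relaxation with $X$ projected out. \emph{Convex hull exactness} is the equality $\conv(\cS)=\cS_\SDP$.

Much of the literature on this relaxation concerns the weaker property that the two optimal values agree. \citet{fradkov1979} treat a single constraint, and \citet{burer2019} give sufficient conditions for diagonal problems with many constraints. \citet{wang2022tightness} give sufficient conditions for convex hull exactness, mainly when the cone $\Gamma$ of convex Lagrange multipliers is polyhedral. In \cite{wang2024}, the same authors handle general $\Gamma$ (see also the longer preprint \cite{wang2021geometric} and the tutorial \cite{kilinc2021}). They attach a set of directions $\cR'(z)$ to each $z\in\cS_\SDP$ and consider the condition
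\begin{align}
\label{eq:condition}
\cR'(z)\neq\set{0},\quad\forall z\in\cS_\SDP\setminus\cS.
\end{align}
Their main result \cite[Theorems 1 and 2]{wang2024} assumes dual strict feasibility. It says that \eqref{eq:condition} implies convex hull exactness, and that the converse holds if every face of the polar cone $\Gamma^\circ$ is exposed.

To our knowledge, the argument in \cite{wang2024,wang2021geometric} is the only proof of this result. It describes $\cS_\SDP$ by strong conic duality, and then applies the representation of a closed convex set by its extreme points and directions. For the converse, it passes from a face of $\Gamma^\circ$ to the conjugate face of $\Gamma$, picks a multiplier in the relative interior of that face, and returns to $\Gamma^\circ$ by double conjugation. This last step requires exposedness.

In this paper, we give a simpler proof of a stronger statement: under dual strict feasibility alone, \eqref{eq:condition} is equivalent to convex hull exactness (Theorems~\ref{thm:suff} and~\ref{thm:nec}). The main simplification is in the converse, where the single identity \eqref{eq:midpoint} replaces all use of conjugate faces and exposing multipliers. For sufficiency, we follow one ray until it leaves a face, so no representation theorem is needed. The only results that we quote are the bipolar theorem and the supporting hyperplane theorem. Section~\ref{subsec:polyhedral} recovers the polyhedral case \cite[Theorem 3]{wang2024}, and Section~\ref{sec:example} gives a QCQP in two variables for which exposedness fails.

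Several ingredients come from earlier work. Choosing a counterexample whose face has extremal dimension is the device of \cite[Lemma 4]{wang2022tightness}, where it is applied to faces of the multiplier set. For affine conic constraints, describing two-sided feasible directions by the span of a minimal face is classical \cite{ramana1995,pataki1996}. The use of faces together with cone-convex maps goes back at least to \citet{borwein1981}. Finally, the inclusion $-w\in\Gamma^\circ$ in our Lemma~\ref{lem:midpoint} appears in \cite[Proposition 2 and Section 4.1]{wang2024}, and in the latter place it is combined with the face property to treat quadratic matrix programs. Our observation is that the same combination, applied to a second difference, proves the converse for every QCQP.

\subsection{Notation}
We write $[m]=\set{1,\dots,m}$ and $[0,m]=\set{0,\dots,m}$. Vectors in $\R^{1+m}$ are indexed by $[0,m]$, the vector $e_0$ is $(1,0,\dots,0)$, and inequalities between vectors are entrywise. The space $\Sym^n$ of symmetric matrices carries the trace inner product. The symbols $\conv$, $\cone$, $\spann$, $\rint$, and $\perp$ stand for convex hull, conic hull, linear hull, relative interior, and orthogonal complement. The polar of a convex cone $K$ is $K^\circ=\set{y:\,\ip{y,u}\leq0,\ \forall u\in K}$, and $\dim(K)$ is the dimension of $\spann(K)$. A set of directions is \emph{nontrivial} if it has a nonzero element.

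\section{Preliminaries}
\label{sec:prelim}

Points and directions in $\R^n\times\R$ are written $z=(x,t)$ and $z'=(x',t')$. For $Y\in\Sym^n$ and $\gamma\in\R^{1+m}$, put
\begin{align*}
v(z)\coloneqq (q_i(x))_{i\in[0,m]}-2te_0,\qquad
\cA(Y)\coloneqq(\ip{A_i,Y})_{i\in[0,m]},\qquad
A(\gamma)\coloneqq\sum_{i=0}^m\gamma_iA_i,
\end{align*}
so that $\ip{\gamma,\cA(Y)}=\ip{A(\gamma),Y}$. With the substitution $X=xx^\top+Y$, the two epigraphs are
\begin{align*}
\cS=\set{z:\, v(z)\leq0},\qquad
\cS_\SDP=\set{z:\, v(z)+\cA(Y)\leq 0\text{ for some }Y\succeq0}.
\end{align*}
The constraints of $\cS_\SDP$ are convex in $(x,t,X)$, and $Y=0$ is allowed. Hence $\conv(\cS)\subseteq\cS_\SDP$.

\begin{definition}[\cite{wang2024}]
The \emph{cone of convex Lagrange multipliers} is $\Gamma\coloneqq\set{\gamma\in\R^{1+m}_+:\, A(\gamma)\succeq0}$.
\end{definition}

Our only hypothesis is dual strict feasibility, as in \cite[Assumption 1]{wang2024}.

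\begin{assumption}
\label{as:definite}
Some $\gamma^*\in\Gamma$ has $A(\gamma^*)\succ0$.
\end{assumption}

After increasing $\gamma_0^*$ slightly, we may and do take $\gamma^*_0>0$.

The following description of $\cS_\SDP$ is known \cite{fujie1997,wang2022tightness,wang2024}. We derive it by a standard compactness argument from the bipolar theorem, which says that $K^{\circ\circ}$ is the closure of $K$ for any nonempty convex cone $K$ \cite[Section 14]{rockafellar1970}.

\begin{lemma}
\label{lem:polar}
If $z\in\cS_\SDP$, then $v(z)\in\Gamma^\circ$. Under Assumption~\ref{as:definite}, the converse also holds.
\end{lemma}
\begin{proof}
Let $K\coloneqq\set{-\cA(Y)-s:\, Y\succeq0,\ s\geq0}$, so that $z\in\cS_\SDP$ if and only if $v(z)\in K$. The orthant and the positive semidefinite cone are self-dual, so $K^\circ=\Gamma$. Thus $\Gamma^\circ$ is the closure of $K$, and it remains to show that $K$ is closed under Assumption~\ref{as:definite}.

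Let $u_k\to u$, where $u_k+\cA(Y_k)\leq0$ and $Y_k\succeq0$. Then $\ip{A(\gamma^*),Y_k}\leq-\ip{\gamma^*,u_k}$, so the $Y_k$ are bounded. Any limit point $Y$ satisfies $Y\succeq0$ and $u+\cA(Y)\leq0$. Hence $u\in K$.
\end{proof}

A \emph{face} of $\Gamma^\circ$ is a nonempty convex subcone $\cG$ with the property that
\begin{align}
\label{eq:face}
\text{if a sum of elements of $\Gamma^\circ$ lies in $\cG$, then every summand lies in $\cG$.}
\end{align}
We need one textbook fact about faces.

\begin{fact}
\label{fact:faces}
Every face $\cG$ of $\Gamma^\circ$ is closed, and every $u\in\cG\setminus\rint(\cG)$ lies in a face of smaller dimension.
\end{fact}
\begin{proof}
Since $\spann(\cG)=\cG-\cG$, property \eqref{eq:face} gives $\cG=\Gamma^\circ\cap\spann(\cG)$, which is closed. The supporting hyperplane theorem \cite[Theorem 11.6]{rockafellar1970}, applied to the cone $\cG$ at its relative boundary point $u$, gives a nonzero $h\in\spann(\cG)$ with $\ip{h,g}\leq\ip{h,u}=0$ for all $g\in\cG$. The required face is $\cG\cap h^\perp$.
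\end{proof}

\section{Convex hull exactness}
\label{sec:exactness}

We can now define the directions in condition \eqref{eq:condition}.

\begin{definition}[\cite{wang2024}]
For $z\in\cS_\SDP$, write $\cG(z)$ for the smallest face of $\Gamma^\circ$ that contains $v(z)$, and set
\begin{align*}
\cR'(z)\coloneqq\set{z'\in\R^{n+1}:\, v(z+\alpha z')\in\spann(\cG(z)),\ \forall\alpha\in\R}.
\end{align*}
\end{definition}

The set $\cR'(z)$ is closed under multiplication by real scalars.

\subsection{Sufficiency of the condition}

\begin{theorem}[{\cite[Theorem 1]{wang2024}}]
\label{thm:suff}
Under Assumption~\ref{as:definite}, if $\cR'(z)$ is nontrivial at every $z\in\cS_\SDP\setminus\cS$, then $\conv(\cS)=\cS_\SDP$.
\end{theorem}
\begin{proof}
Suppose not. Choose $z\in\cS_\SDP\setminus\conv(\cS)$ for which $\cG\coloneqq\cG(z)$ has least dimension, and take a nonzero $z'\in\cR'(z)$. We can choose the sign of $z'$ so that
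\begin{align*}
\text{the ray $z+\R_+z'$ misses $\conv(\cS)$}
\quad\text{and}\quad
\ip{\gamma^*,v(z+\alpha z')}\to+\infty\text{ as }\alpha\to+\infty.
\end{align*}
If $x'\neq0$, the limit holds for both signs because $A(\gamma^*)\succ0$, and one of the two rays misses $\conv(\cS)$ by convexity. If $x'=0$, take $t'<0$. The limit then holds because $\gamma_0^*>0$, and the ray misses $\conv(\cS)$ because this set is closed under increasing $t$.

As $\cG$ is closed and $\ip{\gamma^*,\cdot}\leq0$ on $\cG$, the ray has a last point $\bar z$ with $v(\bar z)\in\cG$. By Lemma~\ref{lem:polar}, $\bar z\in\cS_\SDP\setminus\conv(\cS)$. Beyond $\bar z$, the map $v$ sends the ray into $\spann(\cG)\setminus\cG$, so $v(\bar z)\notin\rint(\cG)$ by continuity. Fact~\ref{fact:faces} gives $\dim(\cG(\bar z))<\dim(\cG)$, contrary to the choice of $z$.
\end{proof}

\subsection{Necessity of the condition}

The next lemma is the key step. It needs no assumption on the QCQP.

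\begin{lemma}
\label{lem:midpoint}
If $z+z'$ and $z-z'$ both lie in $\cS_\SDP$, then $z'\in\cR'(z)$.
\end{lemma}
\begin{proof}
Expand $v(z+\alpha z')=v(z)+\alpha\ell+\alpha^2w$, where $\ell\in\R^{1+m}$ and $w=\cA(x'x'^\top)$. For every $\gamma\in\Gamma$ we have $\ip{\gamma,w}=x'^\top A(\gamma)x'\geq0$, so $-w\in\Gamma^\circ$. Together with Lemma~\ref{lem:polar}, this shows that all three summands in
\begin{align}
\label{eq:midpoint}
2v(z)=v(z+z')+v(z-z')+(-2w)
\end{align}
lie in $\Gamma^\circ$. By \eqref{eq:face}, they lie in $\cG(z)$. Hence $\spann(\cG(z))$ contains $v(z)$, $w$, and $\ell=v(z+z')-v(z)-w$. It therefore contains $v(z+\alpha z')$ for every $\alpha\in\R$.
\end{proof}

This yields \cite[Theorem 2]{wang2024} with the exposedness hypothesis removed.

\begin{theorem}
\label{thm:nec}
Under Assumption~\ref{as:definite}, $\conv(\cS)=\cS_\SDP$ if and only if $\cR'(z)$ is nontrivial at every $z\in\cS_\SDP\setminus\cS$. The ``only if'' part holds even without Assumption~\ref{as:definite}.
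\end{theorem}
\begin{proof}
The ``if'' part is Theorem~\ref{thm:suff}. Conversely, let $\conv(\cS)=\cS_\SDP$ and $z\in\cS_\SDP\setminus\cS$. Then $z$ is a convex combination of points of $\cS$ other than itself, so $z\pm z'\in\conv(\cS)$ for some $z'\neq0$. By Lemma~\ref{lem:midpoint}, $z'\in\cR'(z)$.
\end{proof}

This completes the proof of the main result. The rest of the paper records consequences.

\begin{remark}
The \emph{rounding directions} of \cite{wang2024} at $z\in\cS_\SDP$ form the set
\begin{align*}
\cR(z)\coloneqq\set{z':\, z\pm\epsilon z'\in\cS_\SDP\text{ for some }\epsilon>0}.
\end{align*}
Lemma~\ref{lem:midpoint} shows that $\cR(z)\subseteq\cR'(z)$. Also, $v(z)\in\rint(\cG(z))$ by Fact~\ref{fact:faces} and the minimality of $\cG(z)$. Under Assumption~\ref{as:definite}, continuity and Lemma~\ref{lem:polar} then give the reverse inclusion, as in \cite[Lemma 3]{wang2024}. Thus the equality $\cR(z)=\cR'(z)$ of \cite[Lemma 4]{wang2024} does not need exposedness either.
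\end{remark}

\subsection{Recovering the polyhedral case}
\label{subsec:polyhedral}

Put $b(\gamma)\coloneqq\sum_{i=0}^m\gamma_ib_i$ and $\cF(z)\coloneqq\Gamma\cap v(z)^\perp$.

\begin{corollary}
\label{cor:polyhedral}
If $\Gamma$ is polyhedral, then for every $z\in\cS_\SDP$,
\begin{align*}
\cR'(z)=\set{(x',t'):\, A(\gamma)x'=0\text{ and }\ip{b(\gamma),x'}=\gamma_0t',\ \forall\gamma\in\cF(z)}.
\end{align*}
If Assumption~\ref{as:definite} also holds, convex hull exactness is equivalent to this subspace being nontrivial at every $z\in\cS_\SDP\setminus\cS$.
\end{corollary}
\begin{proof}
The set $\Gamma^\circ\cap\cF(z)^\perp$ is a face containing $v(z)$, so $\cG(z)\subseteq\cF(z)^\perp$. Conversely, let $u\in\cF(z)^\perp$. Testing against finitely many generators of $\Gamma$ shows that $v(z)\pm\epsilon u\in\Gamma^\circ$ for small $\epsilon>0$. Both points lie in $\cG(z)$ by \eqref{eq:face}. Hence $\spann(\cG(z))=\cF(z)^\perp$.

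For $\gamma\in\cF(z)$, we have
\begin{align*}
\ip{\gamma,v(z+\alpha z')}=\alpha^2x'^\top A(\gamma)x'+2\alpha\left(\ip{A(\gamma)x+b(\gamma),x'}-\gamma_0t'\right).
\end{align*}
Since $A(\gamma)\succeq0$, this vanishes for all $\alpha$ exactly when $A(\gamma)x'=0$ and $\ip{b(\gamma),x'}=\gamma_0t'$. The last assertion follows from Theorem~\ref{thm:nec}.
\end{proof}

If $(1,f)\in\rint(\cF(z))$, then the common kernel of the matrices $A(\gamma)$ above is $\ker(A(1,f))$, and $\spann(\cF(z))$ is spanned by the points of $\cF(z)$ with $\gamma_0=1$. This gives the formula in \cite[Theorem 3]{wang2024}.

\section{An example application of Theorem~\ref{thm:nec}}
\label{sec:example}

We show that a non-exposed face can occur at a point where \eqref{eq:condition} must be checked. Recall that a face of $\Gamma^\circ$ is \emph{exposed} if it equals $\Gamma^\circ\cap\gamma^\perp$ for some $\gamma\in\Gamma$. Take $n=m=2$ and
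\begin{align*}
q_0(x)=x_1^2-x_2^2,\qquad q_1(x)=2x_1x_2+2x_2,\qquad q_2(x)=x_1^2+x_2^2-1.
\end{align*}
Assumption~\ref{as:definite} holds because $A_2=I$. The two cones are the same as in \cite[Example 1]{wang2021geometric}: writing $a_+=\max(a,0)$,
\begin{align*}
\Gamma=\set{\gamma\geq0:\,\sqrt{\gamma_0^2+\gamma_1^2}\leq\gamma_2},\qquad
\Gamma^\circ=\set{u:\,\sqrt{(u_0)_+^2+(u_1)_+^2}\leq-u_2}.
\end{align*}
Let $z$ be the point with $x=0$ and $t=-1/2$. Then $v(z)=(1,0,-1)$, so $z\in\cS_\SDP\setminus\cS$.

The ray through $v(z)$ is an edge of the two-dimensional face
\begin{align*}
\Gamma^\circ\cap(1,0,1)^\perp=\cone\set{(1,0,-1),\,(0,-1,0)},
\end{align*}
so this ray is $\cG(z)$. Any $\gamma\in\Gamma$ orthogonal to $v(z)$ has $\gamma_0=\gamma_2$ and hence $\gamma_1=0$, so it is orthogonal to the whole two-dimensional face. Thus $\cG(z)$ is not exposed, and \cite[Theorem 2]{wang2024} does not apply.

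We have $\spann(\cG(z))=\set{u:\, u_0+u_2=0,\ u_1=0}$. Therefore $z'\in\cR'(z)$ if and only if
\begin{align*}
\alpha^2(x_1')^2-\alpha t'=0\quad\text{and}\quad\alpha^2x_1'x_2'+\alpha x_2'=0,\qquad\forall\alpha\in\R.
\end{align*}
These equations force $z'=0$. By Theorem~\ref{thm:nec}, $\conv(\cS)\neq\cS_\SDP$.

\begin{thebibliography}{11}

\bibitem[Borwein and Wolkowicz(1981)]{borwein1981}
J.~M. Borwein and H.~Wolkowicz.
\newblock Facial reduction for a cone-convex programming problem.
\newblock \emph{J.\ Aust.\ Math.\ Soc.}, 30:369--380, 1981.

\bibitem[Burer and Ye(2020)]{burer2019}
S.~Burer and Y.~Ye.
\newblock Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs.
\newblock \emph{Math.\ Program.}, 181:1--17, 2020.

\bibitem[Fradkov and Yakubovich(1979)]{fradkov1979}
A.~L. Fradkov and V.~A. Yakubovich.
\newblock The {S}-procedure and duality relations in nonconvex problems of quadratic programming.
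\newblock \emph{Vestnik Leningrad Univ.\ Math.}, 6:101--109, 1979.

\bibitem[Fujie and Kojima(1997)]{fujie1997}
T.~Fujie and M.~Kojima.
\newblock Semidefinite programming relaxation for nonconvex quadratic programs.
\newblock \emph{J.\ Global Optim.}, 10(4):367--380, 1997.

\bibitem[K{\i}l{\i}n\c{c}-Karzan and Wang(2021)]{kilinc2021}
F.~K{\i}l{\i}n\c{c}-Karzan and A.~L. Wang.
\newblock Exactness in {SDP} relaxations of {QCQPs}: Theory and applications.
\newblock arXiv:2107.06885, 2021.

\bibitem[Pataki(1996)]{pataki1996}
G.~Pataki.
\newblock Cone-{LP}'s and semidefinite programs: Geometry and a simplex-type method.
\newblock In \emph{Integer Programming and Combinatorial Optimization}, volume 1084 of \emph{Lecture Notes in Comput.\ Sci.} Springer, 1996.

\bibitem[Ramana and Goldman(1995)]{ramana1995}
M.~Ramana and A.~J. Goldman.
\newblock Some geometric results in semidefinite programming.
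\newblock \emph{J.\ Global Optim.}, 7:33--50, 1995.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[Wang and K{\i}l{\i}n\c{c}-Karzan(2021)]{wang2021geometric}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan.
\newblock A geometric view of {SDP} exactness in {QCQPs} and its applications.
\newblock arXiv:2011.07155, version of November 2021.

\bibitem[Wang and K{\i}l{\i}n\c{c}-Karzan(2022)]{wang2022tightness}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan.
\newblock On the tightness of {SDP} relaxations of {QCQPs}.
\newblock \emph{Math.\ Program.}, 193:33--73, 2022. Numbering as in arXiv:1911.09195.

\bibitem[Wang and K{\i}l{\i}n\c{c}-Karzan(2024)]{wang2024}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan.
\newblock On semidefinite descriptions for convex hulls of quadratic programs.
\newblock arXiv:2403.04752, 2024.

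\end{thebibliography}

\end{document}
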